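\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,xspace}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\hmax}{h_{\max}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Duel}{Duel}
\newcommand{\StroquOOL}{\textnormal{\texttt{StroquOOL}}\xspace}
\newcommand{\SequOOL}{\textnormal{\texttt{SequOOL}}\xspace}
\newcommand{\RangeOOL}{\textnormal{\texttt{RangeOOL}}\xspace}
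\newcommand{\Descent}{\textnormal{\texttt{Descent}}\xspace}
\newcommand{\SOO}{\texttt{SOO}\xspace}

\title{The price of adapting to an unknown noise range\\
in optimization under local smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A function of near-optimality dimension zero can be maximized from $n$ evaluations with error $e^{-\Omega(n)}$ if the evaluations are exact, and with an additional error $\cO(b/\sqrt n)$ if they carry noise of known range $b$. The \StroquOOL algorithm of Bartlett, Gabillon, and Valko handles both situations without knowing $b$. We determine how far such adaptation can go. First, no algorithm achieves $\cO(b/\sqrt n)+e^{-\tilde\Omega(n)}$ for all $b$: the first term forces the second up to $e^{-\cO(\sqrt n)}$, even for smooth strongly concave functions of one variable. Second, we characterize, up to constants, every error bound $\phi(b)$ that can hold for all $b$ at once. Besides the lower bounds for known $b$, the only constraint is $\int \mathrm{d}b/\phi(b)=\cO(n)$. Third, we give a parameter-free algorithm with error $\cO(b/\sqrt n+b\log(1/b)\log(n)/n)+e^{-\Omega(n)}$ for $b\le1$, where even the factor $\log n$ is necessary. For very small $b$, this is polynomially better in $n$ than \StroquOOL, which we show to be suboptimal already on a parabola.
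\end{abstract}

\noindent\textbf{Keywords:} optimization, tree search, unknown noise range, lower bounds

\section{Introduction}

A learner wants to maximize $f:\cX\to\mathbb R$ with $n$ evaluations. In round $s$ it chooses $x_s\in\cX$, possibly at random, and receives $y_s=f(x_s)+\varepsilon_s$. The noise has \emph{range} $b\geq0$ if
\begin{equation}\label{eq:noise}
\E[\varepsilon_s\mid \text{past},x_s]=0\qquad\text{and}\qquad|\varepsilon_s|\le b .
\end{equation}
Its law may depend on $x_s$, and $b=0$ is deterministic feedback. The learner finally recommends a point $x(n)$ and suffers the loss $r_n\triangleq f^\star-f(x(n))$, where $f^\star\triangleq\max f$. We ask what it costs not to know $b$.

\paragraph{Prior work}
We work with functions that are smooth only around a maximizer, and mostly with near-optimality dimension $d=0$. Without noise, \texttt{DOO} then has loss $e^{-\Omega(n)}$ given the smoothness, and \SOO has loss $e^{-\Omega(\sqrt n)}$ without it \citep{munos11}. With noise of known range, \texttt{HOO}, \texttt{StoSOO}, and \texttt{POO} have loss $\tilde\cO(n^{-1/2})$ \citep{bubeck11,valko13,grill15}. \citet{bgv19} reached $e^{-\tilde\Omega(n)}$ under unknown smoothness with \SequOOL. Their second algorithm, \StroquOOL, needs neither the smoothness nor $b$. For $b\le\nu/2$, where $\nu$ bounds the variation of $f$, and up to powers of $\log n$, its high-probability guarantee reads
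\begin{equation}\label{eq:stro}
r_n\lesssim b\sqrt{\frac{\log(\nu/b)}{n}}+\nu e^{-\tilde\Omega(n)} .
\end{equation}
\citet{fiegel20} proved the noiseless lower bound $e^{-\cO(n)}$ and observed that a variant of \SequOOL matches it. \citet{du26} use minimax lower bounds to study the passage from noisy to noiseless rates.

An unknown range is known to be costly in other problems. \citet{hadiji23} show this for cumulative regret in finite-armed bandits. \citet{carmon24} show it in stochastic convex optimization when the distance to the optimum is also unknown, and \citet{dorn26} derive from their construction a trade-off between deterministic and stochastic error terms. We know of no such result for simple regret with $b$ as the only unknown parameter.

\paragraph{Existing tools}
Our lower bounds move a mean with a rare large observation. This device goes back to \citet{bahadur56} and drives the three works just cited. Our algorithm goes through the depths in order, follows a Zipf law, and ends with a cross-validation. All three ideas come from \citet{bgv19}. It also samples until a gap becomes significant, as in racing \citep{maron93}, with confidence levels in the style of \citet{audibert09}. In the analysis we clip the noise at its running maximum, as in the decomposition of \citet{davis70}; see also \citet{cutkosky19}.

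\paragraph{New challenges}
Adaptation is usually cheap for simple regret: one tries each dyadic value of the unknown parameter and validates the outputs. When the noiseless loss is $e^{-\Omega(n)}$, however, about $n$ dyadic values of $b$ matter. For the same reason, $\log(\nu/b)$ in \eqref{eq:stro} can be a power of $n$. Between $b=0$ and constant $b$, the guarantee \eqref{eq:stro} is thus polynomially larger than $b/\sqrt n$. We show that part of this gap is inherent and that the rest can be removed.

\paragraph{Main results}
Let $R(b)$ be the worst expected loss of a learner over a class with $d=0$, under noise of range $b$.
\begin{itemize}
\item Every learner, even one that knows the smoothness, obeys $\int_{\{R\le\nu/8\}}\mathrm{d}b/R(b)=\cO(n)$ (Theorem~\ref{th:lower}). Hence a guarantee $R(b)\le b/m+r$ for all $b$ requires $r\ge\nu e^{-\cO(n/m)}/8$. For $m=\sqrt n$, this is the old rate of \SOO. The obstruction persists for smooth strongly concave functions on an interval (Theorem~\ref{th:concave}).
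\item The integral is the only obstruction. Any bound that respects it and the two lower bounds for known $b$ is attained up to constants, with no logarithmic loss (Theorem~\ref{th:char}).
\item The parameter-free algorithm \RangeOOL satisfies
\[
R(b)=\cO\Big(\frac{b}{\sqrt n}+\frac{b\log_+(\nu/b)\,\log n}{n}+\nu e^{-\Omega(n)}\Big)
\]
(Theorem~\ref{th:free}). Given the other two terms, the middle one cannot be reduced by more than a constant factor (Corollary~\ref{c:trade}).
\item The square root in \eqref{eq:stro} is a property of \StroquOOL and not only of its analysis (Proposition~\ref{p:stro}).
\end{itemize}
The table shows the worst ratio $R(b)/b$ over the ranges with $\log(\nu/b)=\Theta(n^\alpha)$, up to powers of $\log n$.
\begin{center}
\begin{tabular}{|lcc|}
\hline
 & $0<\alpha\le 1/2$ & $1/2<\alpha<1$\\
\hline
best possible, $b$ known & $n^{-1/2}$ & $n^{-1/2}$\\
best possible, $b$ unknown (\RangeOOL) & $n^{-1/2}$ & $n^{-(1-\alpha)}$\\
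\StroquOOL, at least & $n^{-(1-\alpha)/2}$ & $n^{-(1-\alpha)/2}$\\
\hline
\end{tabular}
\end{center}

\paragraph{Algorithmic contributions and ideas of the proofs}
Suppose that $m$ evaluations of a point all return the same number. The mean may still be $b/m$ higher, because a jump of size $b$ and probability $1/m$ is easily missed. To guarantee the accuracy $b/m$, a learner must therefore spend $m$ evaluations at the depth where the gaps are of order $b/m$. If it sees no noise, it cannot tell which depth this is, so it must spend them at every depth. This gives the lower bound.

\StroquOOL spends about $m^2$ evaluations per depth for the same accuracy. We spend $m$, and take more from a common reserve only when the noise \emph{seen so far} calls for it. The main point of the analysis is that the noise not yet seen shifts every average of $t$ evaluations by $\cO(b/t)$ only, simultaneously over the whole run and with no logarithmic factor.

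\section{Partition, assumption, and loss profile}

\paragraph{Partitioning}
We are given a hierarchical partitioning $\cP$ of $\cX$. The only cell of depth $0$ is $\cX$, and each cell is split into at least $2$ and at most $K$ nonempty children. Each cell contains a fixed representative, and evaluating a cell means evaluating this point. We write $\nu_h\triangleq\nu\rho^h$ for $\nu>0$ and $\rho\in(0,1)$. The smoothness model is that of \citet{grill15}, in the form used by \citet{bgv19}.

\begin{assumption}\label{as:smooth}
There is a maximizer $x^\star$ of $f$ such that, for every $h\geq0$, we have $f\ge f^\star-\nu_h$ on the cell $\cP^\star_h$ of depth $h$ that contains $x^\star$.
\end{assumption}

\begin{definition}
Let $\cN_h(\eta)$ be the number of cells of depth $h$ on which $\sup f\ge f^\star-\eta$. For $C>1$, the function $f$ has \textbf{near-optimality dimension} $d$ with constant $C$ if $\cN_h(3\nu_h)\le C\rho^{-dh}$ for all $h$. The class $\cF(\nu,\rho,C)$ consists of the functions that satisfy Assumption~\ref{as:smooth} and this condition with $d=0$.
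\end{definition}

\paragraph{Loss profile}
Fix a learner and a class of functions, by default $\cF(\nu,\rho,C)$. The \emph{profile} $R(b)$ is the supremum of $\E r_n$ over the class and over all noise satisfying \eqref{eq:noise}. It is nondecreasing, and Assumption~\ref{as:smooth} with $h=0$ gives $r_n\le\nu$. For $p\in[2,\infty]$, we define $R_p(b)$ in the same way, but with $|\varepsilon_s|\le b$ replaced by the bound $b$ on the conditional $L^p$ norm of $\varepsilon_s$. Thus $R_\infty=R$.

In the lower bounds, the learner knows the class and may query and recommend arbitrary points, and the conditional law of $y_s$ depends on $x_s$ alone. We set $C_0\triangleq2K^{\lfloor\log 6/\log(1/\rho)\rfloor}$. Finally, $\log$ is the natural logarithm, $a\wedge a'\triangleq\min(a,a')$, $a_+\triangleq\max(a,0)$, $\log_+a\triangleq(\log a)_+$, and $\overline{\log}\,H\triangleq\sum_{h=1}^H1/h$.

\section{Limits of adaptation to the noise range}\label{s:lower}

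\subsection{Hiding a better optimum}

The statements of this section are proved in Appendices~\ref{a:lower} and~\ref{a:concave}. They rest on the following lemma.

\begin{lemma}\label{l:hide}
Let $f$ and $g$ belong to the class, let $\gamma,\delta>0$, and let $\omega:\cX\to[0,1]$. Suppose that, on all of $\cX$,
\[
|g-f|\le\delta\omega\qquad\text{and}\qquad(f^\star-f)+(g^\star-g)\ge\gamma .
\]
Let $T\triangleq\E\sum_s\omega(x_s)$ when the learner runs on $f$ without noise. Then, for $b\ge\delta$, $p\in[2,\infty]$, and $1/p+1/q=1$,
\[
R_p(b)\ge\frac\gamma2\big(1-(\delta/b)^q\,T\big).
\]
If $\omega$ takes only the values $0$ and $1$, then also $R(0)\ge\frac\gamma2(1-T)$.
\end{lemma}

We apply the lemma to a single $f$ and to one alternative $g$ per depth. All the alternatives then compete for the evaluations of the same noiseless run.

\subsection{Lower bounds}

\begin{theorem}\label{th:lower}
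Let $C\ge C_0$. On $\cF(\nu,\rho,C)$, every learner with $n$ evaluations satisfies
\begin{equation}\label{eq:known}
R(b)\ge\frac{\rho}{32}\Big(\nu\wedge\frac{b}{\sqrt n}\Big)\ \text{ for all }b,
\qquad R(0)\ge\frac{\nu\rho^{2n}}{8},
\end{equation}
and
\begin{equation}\label{eq:integral}
\int_{\{b\,:\,R(b)\le\nu/8\}}\frac{\mathrm{d}b}{R(b)}\le\frac{16\,n}{\rho}.
\end{equation}
\end{theorem}

The bounds \eqref{eq:known} are of a standard kind and also hold when $b$ is known. The new inequality is \eqref{eq:integral}, which ties the different values of $b$ together.

\begin{corollary}\label{c:trade}
In the setting of Theorem~\ref{th:lower}, the following holds.
\begin{enumerate}
\item[(a)] If $m>0$ and $R(b)\le b/m+r$ for all $b$, then $r\ge\frac\nu8\exp\big(-\frac{16n}{\rho m}\big)$.
\item[(b)] Let $A\ge1$, $A'\ge0$, and let $n$ be large enough in terms of $A$ and $\rho$. If, for all $b$,
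\[
R(b)\le A\Big(\frac b{\sqrt n}+\nu e^{-n/A}\Big)+A'\,\frac{b\log_+(\nu/b)}{n},
\]
then $A'\ge\frac{\rho}{33}\log n$.
\end{enumerate}
\end{corollary}

The difficulty does not come from irregular functions. Let $\cG$ be the class of $C^2$ functions on $[-1,1]$ that have an interior maximizer and satisfy $-3\le f''\le-1$. For the dyadic partitioning, $\cG\subset\cF(6,1/4,8)$.

\begin{theorem}\label{th:concave}
For every learner with $n$ evaluations, every $p\in[2,\infty]$, and every integer $1\le L\le n$, there is a range $b\in[16^{-L}/2,\;n4^{-L}]$ such that, on $\cG$,
\[
R_p(b)\ge\frac{b}{4320}\Big(\frac Ln\Big)^{1-1/p}.
\]
\end{theorem}

\subsection{Discussion of the lower bounds}

\paragraph{Comparison with gradient feedback}
Suppose that $R(b)\le Ab/\sqrt n+r$ on $\cG$ for all $b$, with $A\ge1$ fixed. For large $n$, Theorem~\ref{th:concave} with $p=\infty$ and $L=\lceil8640A\sqrt n\,\rceil$ gives $r\ge16^{-L}/(2\sqrt n)=e^{-\cO(\sqrt n)}$. With noisy gradients, in contrast, one method combines linear convergence with the optimal noise term without knowing the noise level \citep{aybat19}. The obstruction is specific to function values.

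\paragraph{Other noise models}
Noise of range $b$ is sub-Gaussian with parameter $b$, so the lower bounds also cover that model. For $p=2$, Theorem~\ref{th:concave} has the order of the first term of \eqref{eq:stro}. That term therefore cannot be improved by a power of $n$ if $b$ only bounds the standard deviation. We do not prove upper bounds for $p<\infty$. Our constructions use noise whose law varies with the point, as is allowed by \citet{bubeck11} and in the analysis of \citet[Appendix~C]{bgv19}. They say nothing about noise that has the same law everywhere.

\section{Noisy optimization with optimal adaptation}\label{s:upper}

\subsection{The \Descent and \RangeOOL algorithms}

\Descent, shown in Figure~\ref{f:descent}, keeps at most $w$ cells per depth. A \emph{batch} of size $t$ consists of $t$ consecutive fresh evaluations of one cell, and $\hat f$ denotes their average. A \emph{stage} of size $t$ gives one such batch to every cell under consideration. The averages of a stage are ordered as $\hat f_{(1)}\ge\hat f_{(2)}\ge\cdots$. The \emph{observed range} $\hat b$ is the largest distance seen so far between an observation and the first observation of its batch, so $\hat b\le2b$. The routine $\Duel(z,z',t)$ evaluates both points $t$ times afresh and returns the one with the larger average. Ties are broken by a fixed rule.

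\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.92\textwidth}
\textbf{Parameters:} integers $w\ge2$, $m_1,\dots,m_H\ge1$, and $N\ge2\sum_hm_h$\\[2pt]
\textbf{Initialization:} $\cB_0\gets\{\cX\}$, \ $\hat b\gets0$, \ $S\gets\sqrt{12N\log(Kw)}$, \ $J\gets\lfloor\log_4N\rfloor$\\[6pt]
\textbf{For} $h=1$ to $H$ \hfill\textit{Exploration}\\
\hspace*{1em}$\cA_h\gets$ the children of the cells of $\cB_{h-1}$.\\
\hspace*{1em}If $|\cA_h|\le w$, set $\cB_h\gets\cA_h$. Otherwise, \textbf{for} $t=m_h,2m_h,4m_h,\dots$\\
\hspace*{2.5em}If $t$ plus the sizes of all earlier stages exceeds $N$, end the exploration.\\
\hspace*{2.5em}Run a stage of size $t$ on $\cA_h$, update $\hat b$, and give its batches the radius $u\gets S\hat b/t$.\\
\hspace*{2.5em}If $\hat f_{(1)}-\hat f_{(w+1)}\ge4u$, let $\cB_h$ be the $w$ best cells and go to the next depth.\\[6pt]
\textbf{For} $j=0$ to $J$ \hfill\textit{Cross-validation}\\
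\hspace*{1em}$z_j\gets$ the point of a batch with the largest $\hat f-u$ among those of size at least $2^j$\\
\hspace*{3.4em}(any point if there is no such batch).\\
Set $z\gets z_0$ and, \textbf{for} $j=1$ to $J$, \ $z\gets\Duel(z,z_j,4^j)$.\\[2pt]
\textbf{Output} $z$.
\end{minipage}}
\caption{The \Descent algorithm}\label{f:descent}
\end{figure}

We call $w$ the \emph{width} and $m_h$ the \emph{floors}. A stage \emph{fails} if its test does not hold. \Descent makes at most $KwN+8N/3\le2KwN$ evaluations. The radius $u$ is not a valid confidence radius, since it is zero until some noise has been seen. The floors make up for this.

\RangeOOL takes only $n$ and $\cP$ as input. Let $N_i\triangleq\lfloor n/(8Ki^22^i)\rfloor$, and let $1,\dots,I$ be the indices with $N_i\ge4$. For each of them, \RangeOOL runs \Descent with
\[
w=2^i,\qquad N=N_i,\qquad H=\lfloor N_i/4\rfloor,\qquad m_h=\Big\lceil\frac{H}{h\,\overline{\log}\,H}\Big\rceil,
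\]
and obtains a point $x^{(i)}$. These parameters are valid because $\sum_hm_h\le2H$. It then sets $z\gets x^{(I)}$, performs $z\gets\Duel(z,x^{(i)},N_i)$ for $i=I-1,\dots,1$, and returns $z$. If there is no such index, it returns any point. The number of evaluations is at most $\sum_i(2K2^i+2)N_i\le\pi^2n/24+n/8\le n$.

\subsection{Analysis of \Descent and \RangeOOL}

The proofs are in Appendices~\ref{a:conc} to~\ref{a:upper}. The first lemma bounds the amount by which the radius $u$ can be wrong.

\begin{lemma}\label{l:conc}
Under noise of range $b$, there are random variables $U\ge3$ and $V\ge0$, determined by the exploration phase, with $\E U^2\le36$ and $\E V\le2/\sqrt N$, such that the following holds almost surely. Every batch, with point $x$, size $t$, and radius $u$, satisfies
\[
|\hat f-f(x)|\le u+\frac{bU}{t}+bV .
\]
\end{lemma}

\begin{lemma}\label{l:descent}
Let Assumption~\ref{as:smooth} hold, let the noise have range $b$, and let $k\triangleq\lfloor\log_2w\rfloor+1$. Let $h\ge0$ satisfy $h+k\le H$ and
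\[
\cN_\ell(3\nu_\ell)\le w\ \text{ for all }\ell\le h,\qquad
m_\ell\ge\frac{b}{\sqrt{\nu_h\,\nu_{\ell\wedge h}}}\ \text{ for all }\ell\le h+k .
\]
Then, with $\Gamma\triangleq\big(k+\frac1{1-\rho}\big)\sqrt{\log(Kw)}$, the expected loss of \Descent is at most
\[
\frac{10^4}{\rho}\Big(\nu_h+\frac{\Gamma b}{\sqrt N}\Big).
\]
\end{lemma}

So floors of size $b/\nu_h$ near depth $h$ suffice for the accuracy $\nu_h$, provided that $\nu_h\ge\Gamma b/\sqrt N$. This is the number of evaluations that Lemma~\ref{l:hide} requires, and the two lemmas combine into a characterization.

\begin{definition}
A nondecreasing function $\phi:[0,\infty)\to(0,\nu]$ is \textbf{$n$-admissible} if
\[
\text{(A1)}\ \ \phi(b)\ge\nu\wedge\frac b{\sqrt n}\ \text{ for all }b,\qquad
\text{(A2)}\ \ \phi(0)\ge\nu e^{-n},\qquad
\text{(A3)}\ \int_{\{\phi<\nu\}}\frac{\mathrm{d}b}{\phi(b)}\le n .
\]
\end{definition}

\begin{theorem}\label{th:char}
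Let $C\ge C_0$. There is a constant $c=c(\rho,C,K)$ such that, on $\cF(\nu,\rho,C)$ and for all $n\ge1$:
\begin{itemize}
\item Every learner with $n$ evaluations satisfies $R\ge\phi/c$ for some $cn$-admissible $\phi$.
\item For every $n$-admissible $\phi$, \Descent with suitable parameters makes at most $cn$ evaluations and satisfies $R\le c\,\phi$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{th:free}
Let $f$ satisfy Assumption~\ref{as:smooth} and have near-optimality dimension $d$ with constant $C$. There is a constant $c=c(\rho,C,K,d)$ such that, for all $n\ge2$ and all noise of range $b\ge0$, the loss of \RangeOOL obeys
\begin{align*}
\E r_n&\le c\,\Big(\frac b{\sqrt n}+\frac{b\log_+(\nu/b)\,\log n}{n}+\nu e^{-n/c}\Big)&&\text{if }d=0,\\
\E r_n&\le c\,\nu\Big(\frac{b^2\log^5n}{\nu^2n}\Big)^{\frac1{d+2}}+c\,\nu\Big(\frac{\log^4n}{n}\Big)^{\frac1d}&&\text{if }d>0,
\end{align*}
where $b\log_+(\nu/b)$ is read as $0$ for $b=0$.
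\end{theorem}

\subsection{Discussion of the upper bounds}

\paragraph{Known range}
Given $b_0$, let $\phi=\nu\wedge(b_0/\sqrt n+\nu e^{-n})$ on $[0,b_0]$ and $\phi=\nu$ beyond. The integral in (A3) is at most $\sqrt n$, so $\phi$ is $n$-admissible. A learner that knows the range thus achieves $\cO(b_0/\sqrt n+\nu e^{-\Omega(n)})$, and the larger bounds of Section~\ref{s:lower} are a price of adaptation.

\paragraph{The trade-off is tight}
For $1\le m\le\sqrt n$, the function $\nu\wedge(b/m+\nu e^{-n/m})$ is $n$-admissible. This matches Corollary~\ref{c:trade}(a) over the whole range of $m$.

\paragraph{Comparison with \StroquOOL}
For $d>0$, Theorem~\ref{th:free} gives the exponents of \StroquOOL with slightly larger logarithmic factors, so the gain at $d=0$ costs no power of $n$ elsewhere. \citet{bgv19} avoid empirical confidence bounds because their second-order term needs a prior bound on $b$. \Descent drops this term and controls its effect through the floors. Theorem~\ref{th:lower} shows that no learner escapes that cost. Our constants are large, and we have not tried to optimize them.

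\section{An example: \StroquOOL on a parabola}\label{s:example}

We use three facts about \StroquOOL \citep[Section~4.1]{bgv19}. Opening a cell $t$ times means evaluating each of its children $t$ times.
\begin{enumerate}
\item[(i)] The root is opened $\hmax$ times, where $\hmax=\Theta(n/\log^2n)$ and $\hmax\le n$.
\item[(ii)] The depths $\ell=1,\dots,\hmax$ are treated in order. Among the cells of depth $\ell$ with at least $\lfloor\hmax/\ell\rfloor$ evaluations, the one with the best average is opened $\lfloor\hmax/\ell\rfloor$ times. No cell of that depth is opened more often.
\item[(iii)] For some $j$, the output is the cell that, at the end of the exploration, has the best average among those with at least $2^j$ evaluations.
\end{enumerate}

\begin{proposition}\label{p:stro}
Let $f(x)=-(x-1/3)^2$ on $[-1,1]$, with dyadic cells represented by their midpoints. For every integer $1\le h\le\hmax$, there is a noise of range $b\in[2\cdot4^{-h},\,2\sqrt n\,4^{-h}]$ under which \StroquOOL has $\E r_n\ge\frac{b}{192}\sqrt{h/n}$.
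\end{proposition}

\begin{proof}
The point $1/3$ lies at relative position $1/3$ or $2/3$ in each cell $\cP_\ell^\star$. So the midpoint of $\cP_\ell^\star$ is the unique best one of depth $\ell$, with value $-4^{-\ell}/9$. The midpoint $x'$ of the sibling of $\cP^\star_{h+1}$ has value $-\frac{25}{36}4^{-h}$. Let $t=\lfloor\hmax/h\rfloor$ and $b=2\sqrt t\,4^{-h}$. Take the noise to be $\pm b$ with equal probabilities at $x'$, and zero elsewhere.

By (i) and (ii), $x'$ is evaluated exactly $t$ times, and every cell with more evaluations has depth at most $h$. A sum $Z$ of $t$ random signs has $\E Z^4\le3t^2$, so the Paley--Zygmund inequality and symmetry give $\mathbb P(Z\ge\sqrt t/2)\ge3/32$. On this event $x'$ has a positive average, and no other cell does. By (iii), the output is then $x'$ if $2^j\le t$, and a midpoint of depth at most $h$ otherwise. In both cases the loss is at least $4^{-h}/9$. Hence $\E r_n\ge4^{-h}/96=b/(192\sqrt t)$, and $t\le n/h$.
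\end{proof}

For $h=\lceil\sqrt n\,\rceil$, \StroquOOL loses $\Omega(b\,n^{-1/4})$ on this problem, while \RangeOOL loses $\cO(b\,n^{-1/2}\log n)$.

\appendix

\section{Proofs of Lemma~\ref{l:hide}, Theorem~\ref{th:lower}, and Corollary~\ref{c:trade}}\label{a:lower}

\begin{proof}[Proof of Lemma~\ref{l:hide}]
Let $\theta=(\delta/b)^q\le1$, $\Lambda=\delta/\theta$, and $\pi(x)=|g(x)-f(x)|/\Lambda\le\theta\omega(x)$. Consider the environment that answers a query $x$ with $f(x)+\Lambda\operatorname{sign}(g(x)-f(x))$ with probability $\pi(x)$, and with $f(x)$ otherwise. Its mean is $g(x)$. Its noise is bounded by $\Lambda$ and has variance at most $\Lambda^2\theta$. The $L^p$ norm of the noise is therefore at most $\Lambda\theta^{1/p}=\delta\theta^{-1/q}=b$.

Run the learner in this environment and on the noiseless $f$, with the same internal randomness. Let a jump occur in round $s$ when an independent uniform variable falls below $\pi(x_s)$. The two runs agree until the first jump. By a union bound along the noiseless run, they differ with probability at most $\theta T$. When they agree, they recommend the same point, and their losses add up to at least $\gamma$. Losses are nonnegative and both expected losses are at most $R_p(b)$, so $2R_p(b)\ge\gamma(1-\theta T)$.

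For the last claim, compare the noiseless runs on $f$ and on $g$. They agree unless the first one queries a point with $\omega=1$, which has probability at most $T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
\emph{The functions.} Let $\dist(x,x')=\rho^\ell$, where $\ell$ is the largest depth at which $x$ and $x'$ share a cell, and let $\dist(x,x')=0$ if they share a cell at every depth. This function satisfies the ultrametric inequality. Fix $z\in\cX$. For each $h\ge0$, take the cell of depth $h$ that contains $z$, choose a child $Q_h$ of it that does not contain $z$, and choose $z_h\in Q_h$. The cells $Q_h$ are disjoint. Define
\[
f(x)=-\frac\nu2\dist(x,z),\qquad g_h(x)=\max\Big\{f(x),\ \frac{\nu_h}2-\nu\dist(x,z_h)\Big\}.
\]
Then $f^\star=0$ and $g_h^\star=\nu_h/2$, and Assumption~\ref{as:smooth} holds at $z$ for $f$ and at $z_h$ for $g_h$.

A cell counted by $\cN_j(3\nu_j)$ for $f$ or for $g_h$ contains a point within distance $6\rho^j$ of $z$ or of $z_h$. With $\kappa=\lfloor\log6/\log(1/\rho)\rfloor$, it therefore lies in the cell of depth $(j-\kappa)_+$ that contains $z$ or in the one that contains $z_h$. There are at most $2K^\kappa=C_0$ such cells, so $f,g_h\in\cF(\nu,\rho,C)$.

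For $x\notin Q_h$ we have $\dist(x,z_h)\ge\rho^h=\dist(z_h,z)$, and hence $\dist(x,z)\le\dist(x,z_h)$. This gives $\nu_h/2-\nu\dist(x,z_h)\le-\frac\nu2\dist(x,z_h)\le f(x)$, so $g_h=f\le0$ outside $Q_h$. On $Q_h$ we have $f=-\nu_h/2$. Therefore
\begin{equation}\label{eq:pair}
0\le g_h-f\le\nu_h\mathbf 1_{Q_h}\qquad\text{and}\qquad(f^\star-f)+(g_h^\star-g_h)\ge\nu_h/2 .
\end{equation}

\emph{The noiseless bound.} Let $T_h$ be the expected number of queries in $Q_h$ in the noiseless run on $f$, so that $\sum_hT_h\le n$. Let $I_h=\{b\ge0:R(b)\le\nu_h/8\}$. By \eqref{eq:pair}, Lemma~\ref{l:hide} applies with $\gamma=\nu_h/2$, $\delta=\nu_h$, and $\omega=\mathbf 1_{Q_h}$. If $I_h$ is nonempty, then $R(0)\le\nu_h/8$, and the last claim of the lemma gives $T_h\ge1/2$. The sets $I_h$ decrease with $h$, so $I_{2n}$ is empty. This is the second bound in \eqref{eq:known}.

\emph{The integral.} Every $b\in I_h$ satisfies $b\le2\nu_hT_h$. For $b<\nu_h$ this follows from $T_h\ge1/2$. For $b\ge\nu_h$ it follows from Lemma~\ref{l:hide} with $p=\infty$, which gives $\nu_h/8\ge\frac{\nu_h}4(1-\nu_hT_h/b)$. Given $b\in I_0$, the largest $h$ with $b\in I_h$ satisfies $R(b)>\rho\nu_h/8$. Hence
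\[
\int_{I_0}\frac{\mathrm{d}b}{R(b)}\le\sum_{h\ge0}\frac{8}{\rho\nu_h}\int_{I_h}\mathrm{d}b\le\frac{16}\rho\sum_{h\ge0}T_h\le\frac{16n}\rho .
\]

\emph{The noisy bound.} Let $b>0$, and let $h$ be the smallest depth with $\nu_h\le b/(4\sqrt n)$. Then $\nu_h\ge\nu\wedge\frac{\rho b}{4\sqrt n}$. Consider two environments that answer $f(x)\pm b/2$. The sign is $+$ with probability $1/2$ in the first, and with probability $1/2+a(x)$ in the second, where $a=(g_h-f)/b\in[0,1/(4\sqrt n)]$. Their means are $f$ and $g_h$, and both have noise of range $b$. Each round contributes at most $-\frac12\log(1-4a^2)\le4a^2\le1/(4n)$ to the Kullback--Leibler divergence between the two runs. By Pinsker's inequality, their total variation distance is at most $1/2$. With \eqref{eq:pair}, this gives $2R(b)\ge\nu_h/4$, which implies the first bound in \eqref{eq:known}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:trade}]
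(a) We have $r\ge R(0)>0$, and we may assume $r<\nu/8$. By \eqref{eq:integral},
\[
\frac{16n}\rho\ge\int_0^{m(\nu/8-r)}\frac{\mathrm{d}b}{b/m+r}=m\log\frac{\nu}{8r}.
\]
(b) We may assume $A'\le\log n$. Let $b=\nu e^{-v}$ with $A\sqrt n\le v\le n/(2A)$. For large $n$ we have $\nu e^{-n/A}\le be^{-n/(2A)}\le b/\sqrt n$, and so $R(b)\le(2+A')\,bv/n\le\nu/8$. Integrating over these $b$ in \eqref{eq:integral} gives
\[
\frac{16n}{\rho}\ge\frac{n}{2+A'}\log\frac{\sqrt n}{2A^2}.
\]
Thus $A'\ge\frac\rho{32}\log n-\frac{\rho}{16}\log(2A^2)-2$, and the claim follows for large $n$.
\end{proof}

\section{Proof of Theorem~\ref{th:concave}}\label{a:concave}

Let $\chi(v)=v(1-v^2)^3$ for $|v|\le1$, and $\chi(v)=0$ otherwise. This function is $C^2$ and $\chi'(0)=1$. On $[-1,1]$ we have $|\chi''(v)|=|6v(1-v^2)(7v^2-3)|\le6\cdot0.4\cdot4<10$. Define
\[
f(x)=-x^2,\qquad g_h(x)=-x^2+\delta_h\,\chi(2^hx),\qquad\delta_h=4^{-h}/10 .
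\]
Then $-3\le g_h''\le-1$ and $g_h'(0)=2^{-h}/10$. So the maximizer $a_h$ of $g_h$ lies in $[2^{-h}/30,\,2^{-h}/10]$, and $f,g_h\in\cG$. For every $x$,
\[
(f^\star-f(x))+(g_h^\star-g_h(x))\ge x^2+\frac{(x-a_h)^2}2\ge\frac{a_h^2}3\ge\frac{\delta_h}{270}.
\]
Let $\omega_h(x)=|\chi(2^hx)|$. It is at most $2^h|x|$ and vanishes when $2^h|x|>1$. Hence $\omega_h\le1$ and $\sum_h\omega_h\le2$ everywhere. In the noiseless run on $f$, some $h\in\{L,\dots,2L-1\}$ therefore has $\E\sum_s\omega_h(x_s)\le2n/L$.

For this $h$, take $b=\delta_h(4n/L)^{1/q}$, where $1/q=1-1/p$. Since $2\le(4n/L)^{1/q}\le4n$, we have $b\ge\delta_h$ and $16^{-L}/2\le b\le n4^{-L}$. Lemma~\ref{l:hide} gives
\[
R_p(b)\ge\frac{\delta_h}{1080}=\frac b{1080}\Big(\frac L{4n}\Big)^{1/q}\ge\frac{b}{4320}\Big(\frac Ln\Big)^{1/q}.\tag*{$\square$}
\]

\section{Proof of Lemma~\ref{l:conc}}\label{a:conc}

For $b=0$, take $U=3$ and $V=0$. Let $b>0$ and $M=KwN$. The exploration has at most $M$ rounds. Write $\E_s$ for the expectation given the past and $x_s$. Write $\hat b_s$ for the observed range after round $s$, kept constant once the exploration has ended.

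\paragraph{Noise beyond the observed range}
Let $\Delta_s=\E_s[\hat b_s-\hat b_{s-1}]\ge0$ and $D=\sum_{s\le M}\Delta_s$. The sequence $\hat b_s$ is nondecreasing with values in $[0,2b]$, so $\E_s\sum_{s'\ge s}\Delta_{s'}\le2b$ for every $s$. It follows that $\E D\le2b$ and
\[
\E D^2\le2\,\E\sum_s\Delta_s\sum_{s'\ge s}\Delta_{s'}\le4b\,\E D\le8b^2 .
\]
Set $U=3+D/b$. Then $\E U^2\le(3+\sqrt8)^2\le36$.

Consider a batch of size $t$ at the point $x$, with first observation $y^\circ$. For each later round $s$ of the batch, let $y_s'$ be the projection of $y_s$ on $[y^\circ-\hat b_{s-1},\,y^\circ+\hat b_{s-1}]$, and let $\xi_s=y_s'-\E_sy_s'$. By the definition of the observed range, $|y_s-y_s'|=\hat b_s-\hat b_{s-1}$. Since $\E_sy_s=f(x)$,
\[
|\varepsilon_s-\xi_s|=\big|(y_s-y_s')-\E_s[y_s-y_s']\big|\le\hat b_s-\hat b_{s-1}+\Delta_s .
\]
Let $G$ be the sum of the $\xi_s$ of the batch. The first round of the batch contributes noise at most $b$, so
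\begin{equation}\label{eq:davis}
t\,|\hat f-f(x)|\le|G|+b+2b+D=|G|+bU .
\end{equation}

\paragraph{Noise within the observed range}
For $j\ge0$, let $\beta_j=2^{1-j}b$, and let $G_j$ be the sum of $\xi_s\mathbf 1\{\hat b_{s-1}\le\beta_j\}$ over the same rounds. Given the past, each term is centered and lies in an interval of length $2\beta_j$. The size $t$ is known when the batch starts. Conditionally on the history at that moment, the Azuma--Hoeffding inequality gives $\mathbb P(|G_j|>v\beta_j\sqrt t)\le2e^{-v^2/2}$ for all $v>0$.

Let $A=\sqrt{3\log(M/t)}$. As $M/t\ge Kw\ge4$, we have $A\ge2$, and so $\int_A^\infty2e^{-v^2/2}\,\mathrm{d}v\le e^{-A^2/2}=(t/M)^{3/2}$. Define the \emph{excess} of the batch as
\[
\frac1t\sum_{j\ge0}\big(|G_j|-A\beta_j\sqrt t\big)_+ .
\]
Since $\sum_j\beta_j=4b$, its conditional expectation is at most $4b\,t/M^{3/2}$. Let $bV$ be the sum of the excesses of all batches. The sizes of the batches add up to at most $M$, so $\E V\le4/\sqrt M\le2/\sqrt N$.

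Now let $\hat b$ be the observed range at the end of the stage that contains the batch. If $\hat b=0$, then $G=0$. Otherwise choose $j$ with $\beta_j/2<\hat b\le\beta_j$, so that $G=G_j$. In both cases $|G|\le2A\sqrt t\,\hat b+tbV$. The map $t\mapsto t\log(M/t)$ increases on $(0,M/e]$ and $t\le N\le M/e$, so $2A\sqrt t\le S$. Hence $|G|\le tu+tbV$, and \eqref{eq:davis} completes the proof.\qed

\section{Proof of Lemma~\ref{l:descent}}\label{a:descent}

We first record the cost of a duel. Its winner is worse than the better of the two points by at most the absolute difference of their average noises. Martingale differences are orthogonal, so this difference has second moment at most $2b^2/t$. Thus, conditionally on the past,
\begin{equation}\label{eq:duel}
\E f\big(\Duel(z,z',t)\big)\ge\max\{f(z),f(z')\}-b\sqrt{2/t}.
\end{equation}

Take $U$ and $V$ from Lemma~\ref{l:conc}, and let
\[
\Theta=\max\big\{64U^2\nu_h,\ 8bV,\ 256\,\Gamma b/\sqrt N\big\}.
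\]
We will show that the loss $r$ of \Descent satisfies
\begin{equation}\label{eq:cond}
\E[r\mid\text{exploration}]\le4\Theta/\rho+4bU/\sqrt N .
\end{equation}
This proves the lemma, because $\E\Theta\le2304\,\nu_h+272\,\Gamma b/\sqrt N$, $\E U\le6$, and $\Gamma\ge1$.

Fix the outcome of the exploration. If $\Theta>\nu$, then \eqref{eq:cond} is trivial. Otherwise, let $\bar h$ be the largest depth with $\nu_{\bar h}\ge\Theta$. Then $\bar h<h$ and $\nu_{\bar h}<\Theta/\rho$. Write $a_\ell=\nu_{\ell\wedge\bar h}$. A stage of size $t$ at depth $\ell\le\bar h+k$ has $t\ge m_\ell$, and therefore
\begin{equation}\label{eq:small}
\frac{bU}t\le U\sqrt{\nu_h\,\nu_{\ell\wedge h}}\le\frac{\sqrt{\nu_{\bar h}\,a_\ell}}8\le\frac{a_\ell}8,
\qquad bV\le\frac{\nu_{\bar h}}8\le\frac{a_\ell}8 .
\end{equation}
By Lemma~\ref{l:conc}, every average of this stage is within $u+a_\ell/4$ of the true value.

Call a cell of depth $\ell$ \emph{good} if it is contained in $\cP^\star_{\ell\wedge\bar h}$. By Assumption~\ref{as:smooth}, its value is at least $f^\star-a_\ell$. The root is good, and so is the parent of every good cell. At depth $\bar h+k$ there are at least $2^k>w$ good cells.

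\paragraph{$1^\circ$ When a good cell can be discarded}
Suppose that a stage at depth $\ell\le\bar h+k$ passes its test and discards a good cell. The average of that cell is at most $\hat f_{(w+1)}$, so
\[
4u\le\hat f_{(1)}-\hat f_{(w+1)}\le a_\ell+2(u+a_\ell/4),\qquad\text{that is,}\qquad u\le3a_\ell/4 .
\]
All the errors of the stage are then at most $a_\ell$. The good cell and the $w$ kept cells have averages at least $f^\star-2a_\ell$, and thus values at least $f^\star-3a_\ell$. For $\ell\le\bar h$, this contradicts $\cN_\ell(3\nu_\ell)\le w$. So no good cell is discarded up to depth $\bar h$.

\paragraph{$2^\circ$ When a stage can fail}
Consider a failed stage at depth $\ell\le\bar h$. By $1^\circ$ it evaluates $\cP_\ell^\star$, so $\hat f_{(1)}\ge f^\star-a_\ell-(u+a_\ell/4)$. One of the $w+1$ cells with the best averages has value below $f^\star-3a_\ell$, so $\hat f_{(w+1)}<f^\star-3a_\ell+(u+a_\ell/4)$. As the test fails, $4u>3a_\ell/2-2u$, that is, $u>a_\ell/4$.

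\paragraph{$3^\circ$ A precise stage takes place}
Call a stage \emph{precise} if its depth lies in $\{\bar h+1,\dots,\bar h+k\}$, it evaluates a good cell, and it has $u\le3\nu_{\bar h}/4$. Suppose that there is none. By $1^\circ$, no good cell is discarded up to depth $\bar h+k$. Every stage up to that depth therefore evaluates a good cell. Every failed one has $u>a_\ell/4$: this is $2^\circ$ if $\ell\le\bar h$, and it holds for $\ell>\bar h$ because the stage is not precise. Since $u\le2bS/t$, every such failed stage has size $t<8bS/a_\ell$.

Consider the sizes requested at depth $\ell$, including a request that would end the exploration. Their sum is $m_\ell$ if no stage fails there, and is less than four times the last failed size otherwise. So all the requests up to depth $\bar h+k$ add up to at most
\[
\sum_{\ell\le\bar h+k}\Big(m_\ell+\frac{32bS}{a_\ell}\Big)
\le\frac N2+\frac{32bS}{\nu_{\bar h}}\Big(\frac1{1-\rho}+k\Big)
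=\frac N2+\frac{32\sqrt{12}\,\Gamma b\sqrt N}{\nu_{\bar h}}\le N .
\]
The exploration thus completes depth $\bar h+k\le H$, and $\cB_{\bar h+k}$ contains all the good cells of that depth. This contradicts $|\cB_{\bar h+k}|\le w$.

\paragraph{$4^\circ$ Cross-validation}
Take a precise stage, and let $t$ be its size. A good cell of this stage has
\[
\hat f-u\ge f^\star-\nu_{\bar h}-2u-\nu_{\bar h}/4\ge f^\star-\tfrac{11}4\nu_{\bar h}.
\]
Let $j=\lfloor\log_2t\rfloor\wedge J$, so that $2^j\le t$ and $2^{-j}\le2/t+2/\sqrt N$. By the definition of $z_j$ and Lemma~\ref{l:conc},
\[
f(z_j)\ge f^\star-\tfrac{11}4\nu_{\bar h}-bU2^{-j}-bV .
\]
By \eqref{eq:duel}, the conditional expected value of the output is at least $f(z_j)-\sum_{j'\ge j}\sqrt2\,b\,2^{-j'}$. The sum is at most $3b2^{-j}\le bU2^{-j}$. Using \eqref{eq:small} with $a_\ell=\nu_{\bar h}$, we obtain
\[
\E[r\mid\text{exploration}]\le\frac{11}4\nu_{\bar h}+bV+\frac{4bU}t+\frac{4bU}{\sqrt N}\le4\nu_{\bar h}+\frac{4bU}{\sqrt N},
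\]
which gives \eqref{eq:cond}.\qed

\section{Proofs of Theorem~\ref{th:char} and Theorem~\ref{th:free}}\label{a:upper}

\begin{proof}[Proof of Theorem~\ref{th:char}]
Given a learner, let $\phi=\nu\wedge(32R/\rho)$. By Theorem~\ref{th:lower}, $\phi$ satisfies (A1) and $\phi(0)\ge\nu\rho^{2n}$. Where $\phi<\nu$ we have $R<\nu/8$, so the integral in (A3) is at most $n/2$. Hence $\phi$ is $cn$-admissible for every $c\ge\max\{1,2\log(1/\rho)\}$, and $R\ge\rho\phi/32$.

Conversely, let $\phi$ be $n$-admissible. Set $w=\lceil C\rceil$, $k=\lfloor\log_2w\rfloor+1$, $H_0=\lfloor n/\log(1/\rho)\rfloor$, and $H=H_0+k$. For $1\le h\le H_0$, let $\tau_h\nu_h$ be the length of the interval $\{b:\phi(b)\le\nu_h\}$. By (A3),
\[
\sum_{h=1}^{H_0}\tau_h=\int\sum_{h=1}^{H_0}\frac{\mathbf 1\{\phi(b)\le\nu_h\}}{\nu_h}\,\mathrm{d}b
\le\frac1{1-\rho}\int_{\{\phi<\nu\}}\frac{\mathrm{d}b}{\phi(b)}\le\frac n{1-\rho}.
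\]
For $1\le\ell\le H$, define
\[
m_\ell=1+\Big\lfloor\sum_{1\le h\le H_0,\ h\ge\ell-k}\tau_h\,\rho^{(h-\ell)_+/2}\Big\rfloor .
\]
Then $\sum_\ell m_\ell\le H+\big(k+\frac1{1-\sqrt\rho}\big)\frac n{1-\rho}$. Take $N=\max\{n,2\sum_\ell m_\ell\}$. With these parameters, \Descent makes at most $2KwN\le cn$ evaluations.

Fix $b$, and let $h$ be the largest depth with $\nu_h\ge\phi(b)$. Then $\nu_h<\phi(b)/\rho$, and $h\le H_0$ by (A2). If $h=0$, then $R(b)\le\nu<\phi(b)/\rho$. If $h\ge1$, then $\phi(b)<\nu$, so $b/\sqrt N\le\phi(b)$ by (A1). Moreover $b\le\tau_h\nu_h$, so that for all $\ell\le h+k$,
\[
m_\ell\ge\frac b{\nu_h}\,\rho^{(h-\ell)_+/2}=\frac{b}{\sqrt{\nu_h\,\nu_{\ell\wedge h}}}.
\]
Lemma~\ref{l:descent} now gives $R(b)\le10^4\rho^{-1}(\rho^{-1}+\Gamma)\,\phi(b)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:free}]
Here $c$ denotes constants that depend only on $(\rho,C,K,d)$. Since $r_n\le\nu$, we may assume that $n$ exceeds any such constant.

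Consider the run with index $i$, for which $k=i+1$. Let $h\ge0$ satisfy
\begin{equation}\label{eq:ok}
h+i+1\le\lfloor N_i/4\rfloor\qquad\text{and}\qquad C\rho^{-dh}\le2^i .
\end{equation}
Let $m=m_{h+k}$, and let $h'\le h$ be the largest depth with $\nu_{h'}\ge b/m$. If there is none, the loss is at most $\nu<b/m$. Otherwise Lemma~\ref{l:descent} applies at depth $h'$, because the floors are nonincreasing, and $\nu_{h'}\le\nu_h+b/(\rho m)$.

Next, $N_{i'}\ge2N_{i'+1}$ for all $i'$. By \eqref{eq:duel}, the final duels therefore lose at most $\sum_{i'\le i}b\sqrt{2/N_{i'}}\le5b/\sqrt{N_i}$ in expectation relative to $x^{(i)}$. We also have $1/m\le8(h+i+1)\log(n)/N_i$ and $\Gamma\le c\,i^{3/2}$. Altogether, \eqref{eq:ok} implies
\begin{equation}\label{eq:master}
\E r_n\le c\,\Big(\nu_h+\frac{b\,(h+i+1)\log n}{N_i}+\frac{b\,i^{3/2}}{\sqrt{N_i}}\Big).
\end{equation}

\emph{The case $d=0$.} Take $i=\lceil\log_2C\rceil$, so that $N_i\ge n/c$, and
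\[
h=\min\Big\{\lfloor N_i/4\rfloor-i-1,\ \Big\lceil\frac{\log_+(\nu\sqrt n/b)}{\log(1/\rho)}\Big\rceil\Big\},
\]
where the second entry is infinite if $b=0$. Then \eqref{eq:ok} holds and $\nu_h\le c\,\nu e^{-n/c}+b/\sqrt n$. For $b>0$ we also have $h+i+1\le c\,(\log_+(\nu/b)+\log n)$. Since $\log^2(n)/n\le c/\sqrt n$, the claim follows from \eqref{eq:master}.

\emph{The case $d>0$.} Let
\[
\eta=\max\Big\{\Big(\frac{b^2\log^5n}{\nu^2n}\Big)^{\frac1{d+2}},\ \Big(\frac{\log^4n}n\Big)^{\frac1d}\Big\}.
\]
We may assume $\eta<1$. Take the largest $h$ with $\rho^h\ge\eta$, and let $i=\lceil\log_2(C\rho^{-dh})\rceil$. Then $h+i+1\le c\log n$ and $2^i\le2C\eta^{-d}$. It follows that $N_i\ge n\eta^d/(c\log^2n)\ge\log^2(n)/c$, so \eqref{eq:ok} holds for large $n$. The first term of \eqref{eq:master} is at most $\nu\eta/\rho$. Each of the other two is at most
\[
\frac{c\,b\log^{3/2}n}{\sqrt{N_i}}\le\frac{c\,b\log^{5/2}n}{\sqrt{n\eta^d}}\le c\,\nu\eta .\qedhere
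\]
\end{proof}

\end{document}
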